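# Imputation-Powered Inference with More Parameters than Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation-powered inference (IPI), due to Zhao and Candès, uses $n$ complete cases to correct blackbox imputations of blockwise missing data. Its central limit theorem holds for a fixed number $p$ of parameters, and in regression the estimator is undefined once $p>n$. We show that an accurate imputer removes this restriction, without sparsity or a correctly specified model. Suppose the imputations have error $\delta$ in every direction, the loss is smooth enough, and the partially observed rows far outnumber the parameters. Then a higher-order version of IPI satisfies the same central limit theorem, with the same variance, whenever $\delta^2\min(p/n,n)\to0$. For least squares this threshold is sharp: if the same quantity diverges, no estimator attains the IPI rate. We also find the minimax rate beyond the threshold. The complete cases contribute an error of order $\max_{k\ge1}\delta^k\min\{1,(p^{k-1}/n^k)^{1/2}\}$, with transitions at $p=n^2,n^{3/2},n^{4/3},\dots$. The lower bound reduces regression with imputed covariates to a synchronization problem on a layered graph.

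## 1 Introduction

Studies that merge several modalities tend to have many features and few rows on which all of them are recorded. Each added modality enlarges the regression and shrinks the set of complete cases. Machine learning can fill the gaps, but only the complete cases reveal the joint errors it makes.

Zhao and Candès [1] proposed IPI for such data. Their main theorem states that, when data are missing completely at random (MCAR), one Newton step from the complete-case fit is asymptotically normal whatever the imputer. The number $p$ of parameters and the number $R$ of patterns are fixed. In linear or logistic regression with $p>n$, there is no unique complete-case fit and the complete-case Hessian is singular.

We ask how large $p$ can be. The answer depends on the accuracy $\delta$ of the imputer. It is familiar that accuracy reduces variance, so that $n$ complete cases are worth about $n/\delta^2$. We find that it raises the admissible dimension by the same factor. When $\delta\ll n^{-1/2}$, the complete cases impose no limit on the dimension at all.

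The paper has three results.

1. We extend the IPI central limit theorem, with the same variance, to growing $R$ and to dimensions satisfying $\delta^2\min(p/n,n)\to0$. Confidence intervals and power tuning carry over (Section 4).
2. For least squares, we prove that no estimator attains the IPI rate when $\delta^2\min(p/n,n)\to\infty$, even with unlimited partially observed data (Section 5).
3. For least squares with $p\ge n^{1+\gamma}$, we determine the minimax rate up to constants, and attain it without knowing $\delta$ (Section 5).

## 2 Problem set-up

**Data and missingness patterns.** There are $N$ i.i.d. rows $D=(X,U)$, where $X$ enters the loss and $U$ is auxiliary. Of these, $n$ are complete, and $\tilde N_r$ are seen as $D\circ m_r$ through the mask $m_r$, for $r\in[R]$. Put $\tilde N=\sum_r\tilde N_r$. We assume MCAR and condition on the masks. Distributions, dimensions and patterns may all change with $n$.

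**Object of inference.** Let $L(\theta)=\mathbb E\,\ell(X;\theta)$ for $\theta\in\mathbb R^p$, with minimizer $\theta_\star$ and Hessian $H=\nabla^2L(\theta_\star)$. The target is $v^\top\theta_\star$ for a given unit vector $v$. We write $a=H^{-1}v$.

**Blackbox imputation.** A pre-trained imputer $f$ fills in $X$. Let $\ell_r(\theta)=\ell(f(D\circ m_r);\theta)$. For weights $\lambda\in\mathbb R^R$ and $w_r=\lambda_r/R$, the loss of [1] is
$$L_{\rm IPI}=L_{\rm imp}+\mathbb P_n\Delta,\qquad L_{\rm imp}=\sum_r w_r\mathbb P_{\tilde N_r}\ell_r,\qquad \Delta(\theta)=\ell(X;\theta)-\sum_rw_r\ell_r(\theta).$$
Here $\mathbb P_n$ averages over the complete cases and $\mathbb P_{\tilde N_r}$ over pattern $r$. We call $\Delta$ the rectifier. Under MCAR, $\mathbb EL_{\rm IPI}=L$. The *IPI variance* is
$$\sigma^2=\frac{\operatorname{Var}(a^\top\nabla\Delta(\theta_\star))}{n}+\sum_r\frac{w_r^2\operatorname{Var}(a^\top\nabla\ell_r(\theta_\star))}{\tilde N_r}.\tag{1}$$
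It equals $v^\top\Sigma v/n$ for the matrix $\Sigma$ in Theorem 1 of [1], with pattern probabilities replaced by frequencies.

**Imputation accuracy.** Our main example is regression, where $X=(Z,Y)\in\mathbb R^{p+1}$. Fix $\kappa\ge4$ and a moment order $b\ge6$. We say that the problem has accuracy $\delta\in(0,1]$ if, for all unit vectors $u$ and all $r$,
$$\mathbb EZZ^\top\succeq I/\kappa,\qquad\|u^\top X\|_{L^b}\le\kappa,\qquad\|u^\top(X-f(D\circ m_r))\|_{L^b}\le\kappa\delta.\tag{2}$$
The imputation errors may be biased and may depend arbitrarily on $D$. For $\delta=1$, (2) asks nothing of the imputer beyond bounded moments.

## 3 Related work

**Prediction- and imputation-powered inference.** IPI extends prediction-powered inference [2, 3] to several patterns. Xu et al. [4] enlarge its class of corrections, and Chen et al. [5] allow missingness at random. Robins et al. [6] and Berrett [7] study the efficiency bound. All of these works concern a target of fixed dimension.

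**High-dimensional regression with incomplete data.** Existing methods for blockwise missingness rely on sparsity [8, 9]. Recent work on high-dimensional regression with unlabeled data or external predictions [10, 11] has fully observed covariates. We assume no sparsity and allow missing covariates, so the Hessian must also be corrected from the complete cases.

**Higher-order debiasing.** We expand around a pilot and estimate each term of the expansion without bias. This idea comes from higher-order influence functions [12, 13] and smooth functional estimation [14, 15]. With complete data, Lin et al. [16] show that plug-in M-estimators can fail at $p\asymp\sqrt n$ and that the jackknife reaches about $n^{2/3}$. The closest upper bound to ours is that of Chang and Kuchibhotla [15], who use cross-fitted U-statistics of logarithmic order to reach $p\log^2n=o(n)$ for least squares. Both guarantees keep $p$ below $n$. The exponents $n\asymp p^{1-1/k}$ appear in Kong and Valiant's estimators of spectral moments and explained variance [17, 18].

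**Information percolation.** Our lower bound uses an inequality of Abbe and Boix-Adserà [19] and Polyanskiy and Wu [20]. Our contribution there is the reduction from regression with imputed covariates.

## 4 Higher-order IPI under MCAR

### 4.1 Motivation from least squares

Suppose for the moment that the partially observed data are unlimited. Then the minimizer $\tilde\theta$ and Hessian $\tilde H$ of the imputed risk are known. With $g=\mathbb E\nabla\Delta(\tilde\theta)$ and $J=\mathbb E\nabla^2\Delta$, both of size $\delta$,
$$\theta_\star=\tilde\theta-\sum_{k\ge1}(-\tilde H^{-1}J)^{k-1}\tilde H^{-1}g.$$
Dropping the $k$th term costs a bias of order $\delta^k$. Estimating its $k$ unknown factors from separate batches of complete cases costs a standard deviation of order $\delta^k(p^{k-1}/n^k)^{1/2}$. Neither choice inverts a matrix built from the complete cases. The cheaper one costs
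$$\mathcal E_k=\delta^k\min\Big\{1,\big(p^{k-1}/n^k\big)^{1/2}\Big\}.\tag{3}$$
The first term gives the usual IPI fluctuation, and $(\mathcal E_2/\mathcal E_1)^2=\delta^2\min(p/n,n)$. We now carry this out for general losses and finite $\tilde N$.

### 4.2 The estimator and its central limit theorem

Write $\partial_j=\nabla^{j+1}/j!$. We view $\partial_jL(\theta)$ either as a $(j+1)$-linear form or as a $j$-linear map into $\mathbb R^p$, with the operator norm.

**Assumption 1 (Regularity).** There are a constant $A\ge2$, an integer $s\ge2$, numbers $\delta\in(0,1]$ and $\nu\in[1,N]$, and a closed convex set $\Theta\ni\theta_\star$ of diameter at most $A$, with the following properties. The losses are $s$ times continuously differentiable, and these derivatives commute with expectation. For all $\theta\in\Theta$, with $h=\theta_\star-\theta$:

(a) $A^{-1}I\preceq\nabla^2L(\theta)\preceq AI$, $\ \|\nabla^2L(\theta)-H\|\le A\|h\|$, $\ \|\partial_jL(\theta)\|\le A$ for $2\le j<s$, and
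$$\Big\|\sum_{0\le j<s}\partial_jL(\theta)[h,\dots,h]\Big\|\le A\|h\|^s.$$

(b) For $0\le j<s$ and all unit vectors $u_0,\dots,u_j$,
$$\mathbb E\big(\partial_j\Delta(\theta)[u_0,\dots,u_j]\big)^2\le A^2\delta^2,\qquad\operatorname{Var}\big(\partial_jL_{\rm imp}(\theta)[u_0,\dots,u_j]\big)\le A^2/\nu.$$

The last bound in (a) is a Taylor remainder bound for $\nabla L(\theta_\star)=0$. We hold $A$ and $s$ fixed. For a quadratic loss the value of $s$ is immaterial, and we read every $s$th power below as zero. Define the effective sample size and the pilot error by
$$n_e=\Big(\frac{\delta^2}{n}+\frac1\nu\Big)^{-1},\qquad\rho=\delta\min\Big(1,\sqrt{\frac pn}\Big)+\sqrt{\frac p\nu}.$$

**Assumption 2 (Pattern sizes and tails).** (a) $\min(n,\tilde N_1,\dots,\tilde N_R)/\log N\to\infty$. (b) The $N$ independent centered summands $\zeta_i$ of $a^\top\nabla L_{\rm IPI}(\theta_\star)$ satisfy $n_e\sum_i\mathbb E[\zeta_i^2\mathbf 1\{n_e\zeta_i^2>\epsilon\}]\to0$ for every $\epsilon>0$.

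Set $B=\lceil2A^2\log N\rceil$. Split the rows of each pattern, and the complete cases, evenly into three folds of $B$ batches each. We assume that $3B$ divides every count. Otherwise we drop fewer than $3B$ rows per pattern, which by Assumption 2(a) changes variances by a factor $1+o(1)$.

Given a pilot $\theta_0$, batch $b$ of a fold yields the coefficients
$$T_j^{(b)}=\mathbf 1\{j=1\}I-A^{-1}\partial_jL^{(b)}_{\rm imp}(\theta_0),\qquad\Gamma_j^{(b)}=-A^{-1}\partial_j\mathbb P^{(b)}_n\Delta(\theta_0),\qquad0\le j<s.$$
Their sums are the Taylor coefficients of a gradient step for the IPI loss of that batch.

**Definition 1 (Order-$K$ IPI estimate).** Let $F^{(b)}=T^{(b)}+z\Gamma^{(b)}$, where the formal variable $z$ counts rectifier factors. Put $\eta_{\{b\}}=F_0^{(b)}$. For $S\subseteq[B]$ with $|S|\ge2$, put
$$\eta_S=\sum_{b\in S}\ \sum_{1\le j<s}\ \sum_{(S_1,\dots,S_j)}F_j^{(b)}[\eta_{S_1},\dots,\eta_{S_j}],$$
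where the inner sum is over ordered partitions of $S\setminus\{b\}$ into nonempty sets. For $1\le K\le B$, the estimate on the fold is
$$\hat\theta^{\rm fold}=\theta_0+\sum_{\emptyset\ne S\subseteq[B]}\frac{(B-|S|)!}{B!}\sum_{k=0}^K[z^k]\,\eta_S,$$
where $[z^k]$ extracts the coefficient of $z^k$.

> **Algorithm 1 (Confidence interval for $v^\top\theta_\star$).**
>
> 1. **Pilot.** On each fold, run projected gradient descent on $\Theta$ with step size $1/A$. Index the steps downward by $i=\lfloor B/2\rfloor,\dots,1$, and use $\lceil B/(4i^2)\rceil$ fresh batches at step $i$. Use the gradient of $L_{\rm IPI}$ if $p\le n$, and of $L_{\rm imp}$ if $p>n$.
> 2. **Correction.** Compute $\hat\theta^{\rm fold}$ on each fold, with the pilot of the cyclically next fold. Let $\hat\theta$ be the average of the three.
> 3. **Direction.** Let $\theta_0$ be the pilot of fold 1. On fold 2, apply step 1 to the loss $u\mapsto\frac12u^\top\nabla^2L_{\rm IPI}(\theta_0)u-v^\top u$ over $\|u\|\le A$, again using $L_{\rm imp}$ if $p>n$. Call the result $\hat a$.
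> 4. **Variance.** Compute $\hat\sigma^2$ from (1), with $(\hat a,\theta_0)$ in place of $(a,\theta_\star)$ and unbiased sample variances from fold 3.
> 5. **Return** $v^\top\hat\theta\pm z_{1-\alpha/2}\,\hat\sigma$.

The algorithm uses $A$, $s$ and $\Theta$, but not $\delta$ or $\nu$.

**Theorem 1 (IPI central limit theorem in high dimension).** *Let Assumptions 1 and 2 hold, with $p+\log N=o(\nu)$ and $\rho^s\sqrt{n_e}\to0$. Suppose that*
$$\delta^2\min(p/n,\ n)\to0.\tag{4}$$
*Take $K=B$ if $p\le n^2$, and $K=1$ otherwise. Then*
$$v^\top(\hat\theta-\theta_\star)=-a^\top\nabla L_{\rm IPI}(\theta_\star)+o_p(n_e^{-1/2}).\tag{5}$$
*If also $\liminf n_e\sigma^2>0$, then $v^\top(\hat\theta-\theta_\star)/\sigma\overset d\to\mathcal N(0,1)$.*

**Corollary 1 (Valid inference).** *Under all the conditions of Theorem 1, $\hat\sigma/\sigma\to1$ in probability, and the coverage of Algorithm 1 tends to $1-\alpha$.*

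**Corollary 2 (Regression).** *Use the pooled weights $w_r=\tilde N_r/\tilde N$ and $\nu=\tilde N$. Assume (2), (4), Assumption 2(a) and $\liminf n_e\sigma^2>0$. Theorem 1 and Corollary 1 then apply in both of the following cases, neither of which needs a correct model.*

*(a) Least squares, with moment order $6$ and $p=o(\tilde N)$.*

*(b) Logistic regression, with $\|\theta_\star\|\le\kappa$, $\delta\le n^{-\gamma}$ and $p\le\tilde N^{1-\gamma}$ for some fixed $\gamma>0$, and moment order $3(s+1)$ for an integer $s>1+1/\gamma$.*

For example, take $\delta=n^{-1/4}$ and $\tilde N=n^2$. We obtain intervals of width $n^{-3/4}$ for any $p=o(n^{3/2})$. Naive imputation can have bias of order $n^{-1/4}$ here.

Theorem 1 also covers the setting of [1], provided the Hessians there are continuous and square integrable. Take $s=2$, $\delta=1$, $\nu=n$, and let $\Theta$ be a small ball around $\theta_\star$. The proof needs only a pilot that lies in $\Theta$ with probability tending to one and has error $O_p(\rho)$. For fixed $p$, the complete-case estimate is such a pilot.

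### 4.3 Power tuning

As in [1], the weights may be chosen from the data.

**Corollary 3 (Estimated weights).** *Let $\lambda^1,\dots,\lambda^I$, with $I$ fixed, each satisfy the conditions for (5) with common parameters. Let $\hat\theta^1,\dots,\hat\theta^I$ be the corresponding estimates. Suppose $\hat\tau-\tau=o_p(1)$ for a bounded deterministic sequence $\tau\in\mathbb R^I$, where $\sum_i\hat\tau_i=\sum_i\tau_i=1$. Then the conclusions of Theorem 1 hold for $\sum_i\hat\tau_i\hat\theta^i$ with the weights $\lambda=\sum_i\tau_i\lambda^i$.*

In the setting of [1], the choice $\{0,e_1,\dots,e_R\}$ covers every consistent $\hat\lambda$. In general, the variance is $\tau^\top\Xi\tau$, where $\Xi$ is the covariance matrix of the $I$ leading terms. Applying Lemma 5 to the $\lambda^i$ and their midpoints gives a consistent estimate of $n_e\Xi$ by polarization. If the eigenvalues of $n_e\Xi$ are bounded away from zero, $\hat\tau\propto\hat\Xi^{-1}\mathbf 1$ therefore attains the smallest variance in the family.

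Proofs for this section are in Appendices A and B.

## 5 Beyond the normal regime

Let $\mathcal P(p,\delta)$ be the class of least squares problems satisfying (2) with moment order $6$. Each of the errors $\mathcal E_k$ in (3) is unavoidable over this class.

**Theorem 2 (Lower bound).** *For every $k\ge1$ there are $c_k>0$ and $p_k$ such that, for all $n$, $\tilde N$, $\delta\in(0,1]$ and $p\ge p_k$, every estimator $\hat t$ satisfies*
$$\sup_{\mathcal P(p,\delta)}\mathbb P\big(|\hat t-\theta_{\star,1}|\ge c_k\mathcal E_k\big)\ge\tfrac14.$$
*This already holds for Gaussian data with one pattern, which hides $X$, and an imputer that returns $U$, whose law is known.*

**Corollary 4 (Sharpness of (4)).** *If $p=o(\tilde N)$ and $\delta^2\min(p/n,n)\to\infty$, then no estimator has error $O_p\big((\delta^2/n+1/\tilde N)^{1/2}\big)$ uniformly over $\mathcal P(p,\delta)$. In particular, none satisfies the IPI central limit theorem throughout the class. The hard instances satisfy $\liminf n_e\sigma^2>0$.*

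The same estimator matches Theorem 2 once its order is chosen correctly.

**Theorem 3 (Minimax rate).** *Fix $\gamma>0$. Let $n^{1+\gamma}\le p=o(\tilde N)$ and let Assumption 2(a) hold. Use pooled weights, take*
$$K=\max\{k:p^{k-1}\le n^k\},$$
*and clip $v^\top\hat\theta$ to the interval $\{v^\top\theta:\theta\in\Theta\}$. Uniformly over $\mathcal P(p,\delta)$ and $\delta\in(0,1]$, the error is*
$$O_p\Big(\tilde N^{-1/2}+\max_{k\ge1}\mathcal E_k\Big).$$
*Conversely, for $v=e_1$, every estimator has error at least a constant multiple of this rate with probability at least $1/4$ somewhere in the class. The constants depend only on $\gamma$ and $\kappa$.*

The first three regimes are as follows.

| Dimension | Order $K$ | Order of $\max_k\mathcal E_k$ |
|---|---|---|
| $p>n^2$ | 1 | $\delta/\sqrt n+\delta^2$ |
| $n^{3/2}<p\le n^2$ | 2 | $\delta/\sqrt n+\delta^2\sqrt p/n+\delta^3$ |
| $n^{4/3}<p\le n^{3/2}$ | 3 | $\delta/\sqrt n+\delta^3p/n^{3/2}+\delta^4$ |

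Proofs are in Appendix C.

## 6 Discussion

The dimension that IPI can handle is set jointly by the number of complete cases and the accuracy of the imputer. Beyond the normal regime, the complete cases can still remove the first $K$ orders of imputation bias, and in the worst case no procedure removes the next one.

Several limitations remain. Gains for $p>n$ require accuracy in every direction, as when the missing block has good proxies. We assume MCAR and a pre-trained imputer. We do not identify the limit law on the boundary $\delta^2\min(p/n,n)\asymp1$. Finally, Definition 1 sums over $2^B=N^{O(A^2)}$ subsets. This takes polynomial time for fixed $A$ and $s$, but the exponent is large, and we have not evaluated the method empirically.

## Appendix A. A finite-sample expansion

In this appendix, $C$ and $c$ are positive constants that depend only on $A$. Put
$$\varepsilon=A^{-2},\qquad x=\varepsilon/8,\qquad\bar p=p+B,\qquad\delta_K=\delta\,\mathbf 1\{K<B\}.$$

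**Proposition 1.** *Let Assumption 1 hold. Fix $\theta_0\in\Theta$ and put $h=\theta_\star-\theta_0$. If $\|h\|$, $\delta_K$ and $\bar p/\nu$ are at most $c$, then*
$$\begin{aligned}&\big\|v^\top(\hat\theta^{\rm fold}-\theta_\star)+a^\top\nabla L^{\rm fold}_{\rm IPI}(\theta_\star)\big\|_{L^2}\\&\qquad\le C\,\frac{\|h\|+\delta_K+\sqrt{\bar p/\nu}}{\sqrt{n_e}}+C\|h\|^s+\sum_{k=2}^K(C\delta)^k\Big(\frac{\bar p^{\,k-1}}{n^k}\Big)^{1/2}+(C\delta_K)^{K+1}.\end{aligned}$$

The estimate is an unbiased statistic for a polynomial $Q$ in the mean coefficients. We first bound the derivatives of $Q$. The empirical rectifier Hessian need not be small in operator norm when $p>n$, so we then compare the statistic with a Gaussian one.

### A.1 The polynomial

For a tuple $F=(F_0,\dots,F_{s-1})$, with $F_j$ a $j$-linear map, set
$$F(y)=\sum_jF_j[y,\dots,y],\qquad\|F\|=\sum_jx^{j-1}\|F_j\|.$$
Define $h_1(F)=F_0$ and
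$$h_l(F)=\sum_{j\ge1}\ \sum_{l_1+\dots+l_j=l-1}F_j[h_{l_1}(F),\dots,h_{l_j}(F)],\qquad l\ge2,$$
where all $l_i\ge1$. The polynomial $h_l$ is homogeneous of degree $l$, and $\sum_lh_l(F)$ is the formal solution of $y=F(y)$. The next lemma is Cauchy's method of majorants.

**Lemma 1.** *Suppose $\sum_i\|g^i\|\le1$. Regard each $h_l(\sum_iy_ig^i)$ as a polynomial in the scalars $y_i$. The norms of all their coefficients, over all $l\ge1$, sum to at most $x$.*

*Proof.* Let $t_j=\sum_i\|g^i_j\|$. Let $x_l$ be the sum restricted to $h_1,\dots,h_l$, with $x_0=0$. The recursion gives $x_l\le t_0+\sum_{j\ge1}t_jx_{l-1}^j$. If $x_{l-1}\le x$, this is at most $\sum_jt_jx^j=x\sum_i\|g^i\|\le x$. ∎

Define
$$Q(T,\Gamma)=\sum_{l=1}^B\sum_{k=0}^K[z^k]\,v^\top h_l(T+z\Gamma),\qquad\|(T,\Gamma)\|=\|T\|+\|\Gamma\|.$$
Truncation only deletes monomials. So if $\sum_i\|T^i\|+\sum_i\|\Gamma^i\|\le1$, the coefficients of $Q(\sum_iy_iT^i,\sum_iy'_i\Gamma^i)$ have absolute sum at most $1$. Setting some variables equal to $1$ preserves this bound.

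Fix a point with $\|(T,\Gamma)\|\le1-\varepsilon/2$. Let $Q_{i,k}(g,\tilde g)$ be the part of $Q(T+g,\Gamma+\tilde g)$ of degree $i$ in $g$ and degree $k$ in $\tilde g$. It vanishes if $k>K$ or $i+k>B$. Add up to four increments of norm $\varepsilon/8$, read off a coefficient, and rescale. This gives
$$\|d^2Q(T,\Gamma)\|\le C\tag{6}$$
and
$$\begin{aligned}|d_gQ_{i,k}(g,\tilde g)[e]|&\le C^{i+k}\|g\|^{i-1}\|\tilde g\|^k\|e\|&&(i\ge1),\\|d_{\tilde g}Q_{i,k}(g,\tilde g)[e]|&\le C^{i+k}\|g\|^i\|\tilde g\|^{k-1}\|e\|&&(k\ge1).\end{aligned}\tag{7}$$
For instance, the first derivative in (7) is the coefficient of $y_1^{i-1}y_2y_3^k$ in $Q(T+y_1g+y_2e,\Gamma+y_3\tilde g)$.

### A.2 Gaussian comparison

**Lemma 2.** *Let $V_1,\dots,V_B$ be i.i.d. finite-dimensional random vectors with mean $\mu$ and finite variance. Let $\bar V$ be their average, and let $G$ be centered Gaussian with the covariance of $\bar V$. Suppose $\hat Q(V_1,\dots,V_B)$ is symmetric and affine in each argument, and put $Q(V)=\hat Q(V,\dots,V)$. If $Q_l(g)$ is the degree-$l$ part of $Q(\mu+g)$, then*
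$$\mathbb E\big(\hat Q-Q(\mu)-dQ(\mu)[\bar V-\mu]\big)^2\le\sum_{l=2}^Be^l\operatorname{Var}Q_l(G).$$

*Proof.* Let $q_l$ be the symmetric $l$-linear form whose diagonal is $Q_l$. Expand $\hat Q$ in the centered variables. Symmetry and polarization identify its terms:
$$\hat Q=\sum_{l=0}^B\binom Bl^{-1}\sum_{|S|=l}q_l[V_b-\mu:b\in S].$$
Terms with different $S$ are orthogonal. The second moment of each depends only on the covariance of $V_b$.

Write $G=\sum_i\xi_ie_i$ with independent standard normal $\xi_i$ and fixed vectors $e_i$. Put $\|q_l\|_{\rm HS}^2=\sum_{i_1,\dots,i_l}q_l[e_{i_1},\dots,e_{i_l}]^2$. The degree-$l$ part of $\hat Q$ has second moment
$$\binom Bl^{-1}B^l\|q_l\|^2_{\rm HS}\le e^l\,l!\,\|q_l\|^2_{\rm HS},$$
because $\prod_{i<l}(1-i/B)\ge l!/l^l\ge e^{-l}$.

It remains to show that $l!\|q_l\|^2_{\rm HS}\le\operatorname{Var}Q_l(G)$. In multi-index notation, $Q_l(G)=\sum_{|\alpha|=l}(l!/\alpha!)q_\alpha\xi^\alpha$. Each monomial $\xi^\alpha$ is a Hermite polynomial of squared norm $\alpha!$ plus terms of lower degree. The degree-$l$ Hermite component of $Q_l(G)$ therefore has squared norm $\sum_\alpha(l!)^2q_\alpha^2/\alpha!=l!\|q_l\|^2_{\rm HS}$. This is at most the variance. ∎

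**Lemma 3.** *Let $G=M\xi$ be a centered Gaussian tuple, with $\xi$ standard normal. Suppose $\operatorname{Var}G_j[u_0,\dots,u_j]\le\omega^2$ for all $j$ and all unit vectors. Then $\|My\|\le C\omega\|y\|_2$ for all $y$, and $\mathbb E\|G\|^{2l}\le(C\bar p\,\omega^2)^l$ for $0\le l\le B$.*

*Proof.* By Cauchy–Schwarz, $|(My)_j[u_0,\dots,u_j]|\le\omega\|y\|_2$. Summing against $x^{j-1}$ gives the first claim.

The unit sphere has a $1/(2j+2)$-net with at most $(4j+5)^p$ points. The norm $\|G_j\|$ is at most twice the maximum of $|G_j|$ over $(j+1)$-tuples from this net. The logarithm of the number of tuples is at most $Cp(j+1)^2$. The Gaussian tail bound and a union bound show that $\|G_j\|$ has $L^{2l}$ norm at most $C(j+1)\omega\sqrt{p+l}$. Sum against $x^{j-1}$ again. ∎

### A.3 Proof of Proposition 1

Let $T^*=\mathbb ET^{(b)}$, $\Gamma^*=\mathbb E\Gamma^{(b)}$ and $F^*=T^*+\Gamma^*$. If $K=B$, nothing is truncated, and the estimate depends only on the sums $T^{(b)}+\Gamma^{(b)}$. In that case we move the constant $\Gamma^*$ from $\Gamma^{(b)}$ to $T^{(b)}$, so that $\Gamma^*=0$. In either case Assumption 1(b) gives $\|\Gamma^*\|\le C\delta_K$.

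Assumption 1(a) gives $\|F_0^*\|\le\|h\|$, $\|F^*_1\|\le1-\varepsilon$, and $\|F_j^*\|\le1$ for $j\ge2$. For small $c$ it follows that
$$\|F^*\|\le\|h\|/x+1-\varepsilon+\varepsilon/7\le1-3\varepsilon/4,\qquad\|(T^*,\Gamma^*)\|\le1-\varepsilon/2.$$

If all batches have the same coefficients $(T,\Gamma)$, induction gives $\eta_S=|S|!\,h_{|S|}(T+z\Gamma)$. Hence $\hat Q=v^\top(\hat\theta^{\rm fold}-\theta_0)$ is symmetric, is affine in each pair $(T^{(b)},\Gamma^{(b)})$, and has diagonal $Q$. Lemma 2 applies with $\mu=(T^*,\Gamma^*)$.

The two components of each pair use different rows, so the Gaussian vector is a pair $(G,\tilde G)$ of independent tuples. A fold holds a third of the data. Thus Lemma 3 applies to $G$ with $\omega^2=3/\nu$, and to $\tilde G$ with $\omega^2=3\delta^2/n$.

*Constant term.* By Lemma 1, $h^\circ=\sum_{l\ge1}h_l(F^*)$ converges absolutely, has norm at most $x$, and satisfies $F^*(h^\circ)=h^\circ$. On the ball of radius $x$, the map $F^*$ has Lipschitz constant at most
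$$1-\varepsilon+\sum_{j\ge2}jx^{j-1}\le1-\varepsilon/2.$$
Assumption 1(a) gives $\|F^*(h)-h\|\le\|h\|^s$. Therefore $\|h-h^\circ\|\le2\|h\|^s/\varepsilon$.

By homogeneity and Lemma 1, the terms of $h^\circ$ with $l>B$ have total norm at most $(1-\varepsilon/2)^B\le1/N$. If $\Gamma^*\ne0$, apply Lemma 1 to $T^*$ and $\beta\Gamma^*$, where $\beta=\varepsilon/(2\|\Gamma^*\|)\ge1$. The terms of degree greater than $K$ in $\Gamma^*$ then have total norm at most $\beta^{-K-1}$. Altogether,
$$|Q(T^*,\Gamma^*)-v^\top h|\le C\|h\|^s+1/N+(C\delta_K)^{K+1}.\tag{8}$$

*Nonlinear terms.* The Gaussian Poincaré inequality states that $\operatorname{Var}\phi(\xi)\le\mathbb E\|\nabla\phi(\xi)\|_2^2$. Together with (7) and Lemma 3, it gives, for $1\le i+k\le B$,
$$\operatorname{Var}Q_{i,k}(G,\tilde G)\le\frac1{\bar p}\Big(\frac{C\bar p}\nu\Big)^i\Big(\frac{C\delta^2\bar p}n\Big)^k.$$
The factor $1/\bar p$ arises because the differentiated argument is bounded by the first part of Lemma 3, which has no dimension factor.

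Also, $\operatorname{Var}Q_l\le(l+1)\sum_{i+k=l}\operatorname{Var}Q_{i,k}$. Absorb $e^l(l+1)$ into $C^l$ and sum the geometric series in $i$, using $\bar p\le c\nu$. The bound in Lemma 2 is then at most
$$\frac{C\bar p}{\nu}\Big(\frac1\nu+\frac{\delta^2}n\Big)+\sum_{k=2}^K\frac1{\bar p}\Big(\frac{C\delta^2\bar p}{n}\Big)^k.\tag{9}$$

*Linear term.* Let $F^\circ$ be $F^*$ with its constant coefficient set to zero. The points $(F^\circ,0)$ and $(T^*,\Gamma^*)$ both have norm at most $1-\varepsilon/2$, and they are within $C(\|h\|+\delta_K)$ of each other. By (6) and the first part of Lemma 3, replacing $dQ(T^*,\Gamma^*)$ by $dQ(F^\circ,0)$ changes the linear term by at most $C(\|h\|+\delta_K)/\sqrt{n_e}$ in $L^2$. Here we use that the variance of a linear functional depends only on the covariance.

Every $h_l(F^\circ)$ is zero, so the recursion gives $dh_l(F^\circ)[g]=(F_1^*)^{l-1}g_0$. Put $\psi=\nabla L^{\rm fold}_{\rm IPI}-\nabla L$. Since $K\ge1$, the new linear term is
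$$-v^\top\big(I-(F_1^*)^B\big)\nabla^2L(\theta_0)^{-1}\psi(\theta_0).$$
We have $\|(F_1^*)^B\|\le1/N$ and $\|\nabla^2L(\theta_0)^{-1}-H^{-1}\|\le A^3\|h\|$. For a unit vector $u$, Assumption 1(b) gives
$$\|u^\top\psi(\theta_0)\|_{L^2}\le C/\sqrt{n_e},\qquad\|u^\top(\psi(\theta_0)-\psi(\theta_\star))\|_{L^2}\le C\|h\|/\sqrt{n_e}.$$
The second bound follows by integrating the case $j=1$ along the segment from $\theta_0$ to $\theta_\star$.

The original linear term is thus within $C(\|h\|+\delta_K+1/N)/\sqrt{n_e}$ of $-a^\top\psi(\theta_\star)$ in $L^2$. Combine this with (8) and (9). The terms in $1/N$ are absorbed because $n_e\le\nu\le N$. ∎

## Appendix B. Asymptotic normality and confidence interval validity

### B.1 Proof of Theorem 1

**Lemma 4 (Pilot).** *Under Assumption 1, the pilot satisfies $(\mathbb E\|\theta_0-\theta_\star\|^2)^{1/2}\le C\rho$.*

*Proof.* The steps use at most $B/2+\pi^2B/24\le B$ batches. The projected population step fixes $\theta_\star$ and contracts by the factor $1-\varepsilon$.

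Sum Assumption 1(b) over coordinates, conditionally on the past. If $p\le n$, the gradient used at step $i$ differs from $\nabla L$ by at most $Ai\sqrt{12p/n_e}$ in $L^2$. If $p>n$, it differs by at most $A\delta+Ai\sqrt{12p/\nu}$, since $\|\mathbb E\nabla\Delta\|\le A\delta$. Both bounds are at most $Ci\rho$. By Minkowski's inequality the final error is at most
$$A(1-\varepsilon)^{\lfloor B/2\rfloor}+C\rho\sum_{i\ge1}i(1-\varepsilon)^{i-1}\le C/N+C\rho.$$
Finally, $\rho\ge N^{-1/2}$. ∎

We prove the theorem by passing to subsequences on which one choice of $K$ applies.

- If $p\le n^2$, then $\delta_K=0$. Condition (4) and $B=o(n)$ give $\delta^2\bar p/n\to0$. The sum over $k$ in Proposition 1 is therefore $o(\delta/\sqrt n)$.
- If $p>n^2$, the sum is empty. Condition (4) gives $\delta\sqrt n\to0$, so $\delta_K\to0$ and $(C\delta_K)^2=o(\delta/\sqrt n)$.

In both cases $\rho\to0$. Each pilot is independent of the fold on which it is used, and $\|h\|=O_p(\rho)$ by Lemma 4. Condition on the pilot, and apply Proposition 1 and Markov's inequality. Each fold has remainder $o_p(n_e^{-1/2})$.

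The three fold losses average to $L_{\rm IPI}$, which proves (5). The leading term is $-\sum_i\zeta_i$ and has variance $\sigma^2$. Assumption 2(b) and the Lindeberg–Feller theorem give the normal limit. ∎

### B.2 Proofs of Corollaries 1–3

**Lemma 5 (Variance estimate).** *Under Assumptions 1 and 2, if $\rho\to0$, then $n_e(\hat\sigma^2-\sigma^2)\to0$ in probability.*

*Proof.* Given $\theta_0$, the population loss in step 3 of Algorithm 1 has minimizer $\nabla^2L(\theta_0)^{-1}v$. This lies in the ball of radius $A$ and is within $A^3\|h\|$ of $a$. The proof of Lemma 4 applies, using Assumption 1(b) with $j=1$. Hence $\|\hat a-a\|=o_p(1)$.

Let $\tilde\sigma$ be the estimate in step 4 computed at $(a,\theta_\star)$. The estimated standard deviation is a seminorm of the row values, and its square is unbiased. So, given folds 1 and 2,
$$\mathbb E(\hat\sigma-\tilde\sigma)^2\le C(\|\hat a-a\|+\|h\|)^2/n_e=o_p(1/n_e).$$

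Let $I_r$ be the set of rows of pattern $r$ in fold 3, with $r=0$ for the complete cases. Then
$$\tilde\sigma^2=3\sum_{r=0}^R\frac{|I_r|}{|I_r|-1}\Big[\sum_{i\in I_r}\zeta_i^2-\frac1{|I_r|}\Big(\sum_{i\in I_r}\zeta_i\Big)^2\Big].$$
We have $n_e\sigma^2\le C$ and $\min_r|I_r|\to\infty$. The subtracted terms therefore have total expectation $o(1/n_e)$, and the prefactors tend to one uniformly.

The sum $3n_e\sum_{\text{fold }3}\zeta_i^2$ has mean $n_e\sigma^2$. Truncate each $n_e\zeta_i^2$ at $\epsilon$. By Assumption 2(b) this changes the sum by $o(1)$ in $L^1$, and the truncated sum has variance at most $C\epsilon$. Let $\epsilon\downarrow0$. ∎

Corollary 1 follows from Lemma 5 and Slutsky's theorem.

*Proof of Corollary 2.* For least squares, $\|\theta_\star\|\le\kappa^3$. Let $\Theta$ be the centered ball of that radius. Assumption 1(a) is immediate. Each nonzero directional derivative of the loss is a product of two linear forms in $X$ with bounded coefficient vectors.

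By Hölder's inequality, such a derivative has $L^3$ norm at most $C$, for both true and imputed data. Changing one factor at a time shows that imputation changes it by at most $C\delta$ in $L^3$. The weights are nonnegative, sum to one, and satisfy $\sum_rw_r^2/\tilde N_r=1/\tilde N$. This gives Assumption 1(b). It also gives Assumption 2(b), because
$$n_e^{3/2}\sum_i\mathbb E|\zeta_i|^3\le C(n^{-1/2}+\tilde N^{-1/2})\to0.$$

For logistic regression, let $\Theta$ be the centered ball of radius $\kappa$. Each derivative of the logistic function is bounded and Lipschitz. The same argument applies with products of at most $s+1$ linear forms, and it also bounds the derivatives of $L$ up to order $s+1$.

For strong convexity, the Cauchy–Schwarz and Markov inequalities give a constant $M$ with $\mathbb E[(u^\top Z)^2\mathbf 1\{|Z^\top\theta|\le M\}]\ge1/(2\kappa)$ for all unit $u$ and $\theta\in\Theta$. The logistic curvature is bounded below on $[-M,M]$. Finally,
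$$\rho^s\sqrt{n_e}\le2^s\big(\delta^{s-1}\sqrt n+\tilde N^{(1-\gamma s)/2}\big)\to0.\qquad∎$$

*Proof of Corollary 3.* Each leading term in (5) is $O_p(n_e^{-1/2})$ and is affine in the weights. Replacing $\hat\tau$ by $\tau$ therefore costs $o_p(n_e^{-1/2})$. Assumption 2(b) is preserved under bounded linear combinations of a fixed number of arrays. ∎

## Appendix C. Minimax bounds

### C.1 Information percolation

The following is a form of the bound in [19, 20]. We include a proof for completeness.

**Lemma 6.** *Give the root of a finite graph the sign $+1$, and give the other vertices independent uniform signs. For each edge $e$, observe $\sqrt{\lambda_e}\,\chi_e+\xi_e$. Here $\chi_e$ is the product of the signs at its ends, and the $\xi_e$ are independent standard normal variables. The sign $\varsigma$ of any other vertex satisfies*
$$\mathbb E\big(\mathbb E[\varsigma\mid\text{observations}]\big)^2\le\sum_{\text{paths}}\ \prod_{e\in\text{path}}2\lambda_e,$$
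*where the sum is over self-avoiding paths from the root to that vertex.*

*Proof.* Fix an edge $e$ and condition on all other observations. The conditional mean of $\varsigma$ given $\chi_e$ is affine in $\chi_e$. So the conditional second moment of the posterior mean of $\varsigma$ depends on the channel at $e$ only through $\operatorname{Var}(\mathbb E[\chi_e\mid\text{observation at }e])$, and is nondecreasing in it.

Let $\pi_\pm$ be the conditional probabilities of $\chi_e=\pm1$, and let $\phi_\pm$ be the densities of $\mathcal N(\pm\sqrt{\lambda_e},1)$. This variance equals $\operatorname{Var}\chi_e$ times
$$\pi_+\pi_-\int\frac{(\phi_+-\phi_-)^2}{\pi_+\phi_++\pi_-\phi_-}\le\int\frac{(\phi_+-\phi_-)^2}{\phi_++\phi_-}\le2\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le2\lambda_e.$$
The factor is also at most one. A channel that reveals $\chi_e$ with probability $\min(1,2\lambda_e)$, and otherwise erases it, has a factor exactly equal to that probability.

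We may therefore replace the channels by erasure channels, one at a time, without decreasing the left side. Suppose the revealed edges do not join the vertex to the root. Then flipping every sign in its component preserves both the prior and the observations, so the posterior mean is zero. A union bound over paths finishes the proof. ∎

### C.2 Proof of Theorem 2

Constants in this proof may depend on $k$. We hide a chain of $k$ correlations between the first covariate and the response.

*Construction.* Put $q=\lfloor(p-1)/k\rfloor$. Form disjoint blocks of coordinates of $X\in\mathbb R^{p+1}$. Block $0$ is the first covariate, blocks $1,\dots,k-1$ have $q$ covariates each, and block $k$ is the response.

Let $u_j$ be supported on block $j$. Take $u_0=1$, let $u_k=\varsigma$ be a uniform sign, and draw $u_j\sim\mathcal N(0,I_q/q)$ for $0<j<k$, all independently. For a small $c\le1/64$, set
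$$t^2=c\min\big\{1,(q^{k-1}/n^k)^{1/k}\big\},\qquad E=t\sum_{j=1}^ku_ju_{j-1}^\top.$$
Given $E$, each row is generated from independent $U,\xi\sim\mathcal N(0,I_{p+1})$ by
$$X=U+\delta W,\qquad W=EU+\xi.$$
Incomplete rows show only $U$, and $f$ returns $U$. These rows are independent of $E$ and can be ignored.

For large $p$, the event $\Omega$ that every $\|u_j\|$ lies in $[1/2,2]$ has probability at least $9/10$. On $\Omega$ we have $\|E\|\le4t\le1/2$. The covariance of $X$ then has eigenvalues in $[1/4,13/4]$, and that of $W$ is at most $\frac54I$. Thus (2) holds.

*The estimand.* Work on $\Omega$, and let $x_j=u_j^\top X/\|u_j\|$, so that $Y=\varsigma x_k$. The components of $X$ orthogonal to all the $u_j$ are independent of $(x_0,\dots,x_k)$. The covariance matrix of $(x_0,\dots,x_k)$ is tridiagonal. Its diagonal entries are at most $3$, and its off-diagonal entries are
$$\beta_j=\delta t\|u_{j-1}\|\|u_j\|\ge\delta t/4.$$
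Let $H_k$ be its leading $k\times k$ block. Cramer's rule and Hadamard's inequality give
$$\theta_{\star,1}=\varsigma(-1)^{k-1}\frac{\beta_1\cdots\beta_k}{\det H_k},\qquad|\theta_{\star,1}|\ge(\delta t/12)^k\ge c_k\mathcal E_k.\tag{10}$$

*Reduction to a graph.* Let $\mathbf U_j$ and $\mathbf W_j$ be the matrices, with $n$ rows each, that hold block $j$ of $U$ and $W$ for the complete cases. Both are observed. For $1\le j\le k$,
$$\mathbf W_j=t\,(\mathbf U_{j-1}u_{j-1})\,u_j^\top+\text{standard Gaussian noise}.$$
The remaining coordinates of $W$ are pure noise.

Condition on all the $\mathbf U_j$, which are independent of $E$. Take full singular value decompositions $\mathbf U_j=P_jS_jO_j^\top$, with $O_0=O_k=1$. Let $\omega_{j,i}$ be the singular values, padded with zeros, and put $\tilde u_j=O_j^\top u_j$. By rotational invariance, the $\tilde u_j$ have the same joint law as the $u_j$. Apart from entries that are pure noise, $P_{j-1}^\top\mathbf W_jO_j$ has entries
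$$t\,\omega_{j-1,i}\,\tilde u_{j-1,i}\,\tilde u_{j,i'}+\mathcal N(0,1),$$
with independent noise.

Now reveal all the magnitudes $|\tilde u_{j,i}|$. This can only increase the second moment of the posterior mean of $\varsigma$. We are then in the setting of Lemma 6. The vertices of layer $j$ are the coordinates of $\tilde u_j$, the root is layer $0$, and consecutive layers are joined by edges with
$$\lambda_e=t^2\omega_{j-1,i}^2\,\tilde u_{j-1,i}^2\,\tilde u_{j,i'}^2.$$

*Counting paths.* Put $\mu=n/q$. Markov's inequality and the standard bound $\mathbb E\|\mathbf U_j\|_{\rm op}^2\le C(n+q)$ show that, with probability at least $49/50$,
$$\|\mathbf U_0\|_2^2\le Cn,\qquad\sum_i\omega_{j,i}^2\le Cnq,\qquad\max_i\omega_{j,i}^2\le C(n+q)\qquad(0<j<k).$$
On this event we average the path sum of Lemma 6 over the magnitudes.

Fix the sequence of layers visited by a path with $J\ge k$ edges. There are at most $2^J$ such sequences. The edges contribute $(2t^2)^J$, and the root contributes at most $Cn$. The interior vertices are distinct and lie in layers $1,\dots,k-1$. Each contributes $\mathbb E\tilde u_{j,i}^4=3/q^2$, times a factor $\omega_{j,i}^2$ for each of its neighbors on the path in layer $j+1$. Summing over the choice of vertex in its layer gives the following bounds.

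| Neighbors on the path | Contribution |
|---|---|
| both in layer $j-1$ (a peak) | $3/q$ |
| one on each side (a crossing) | $C\mu$ |
| both in layer $j+1$ (a valley) | $Cq\mu(1+\mu)$ |

The path begins and ends with an upward step, so it has equally many peaks and valleys. A peak and a valley together contribute at most $C(1+\mu)^2$. Each of the layers $1,\dots,k-1$ contains a crossing, namely the vertex just before the first visit to the next layer. Hence the averaged path sum is at most
$$\sum_{J\ge k}(Ct^2)^J\,n\mu^{k-1}(1+\mu)^{J-k}.$$
Our choice of $t$ gives $t^{2k}n\mu^{k-1}\le c^k$ and $t^2(1+\mu)\le2c$. The sum is therefore at most $\sum_{J\ge1}(2Cc)^J$, which is at most $1/50$ for small $c$.

*Conclusion.* Including the exceptional event, $\mathbb E(\mathbb E[\varsigma\mid\text{data}])^2\le1/25$. Any guess of $\varsigma$ is thus wrong with probability at least $\frac12(1-\frac15)=\frac25$. By (10), on $\Omega$ an estimate with error below $c_k\mathcal E_k$ determines $\varsigma$ through its sign. So with probability at least $\frac25-\frac1{10}>\frac14$, the event $\Omega$ holds and the error is at least $c_k\mathcal E_k$. Some law in $\mathcal P(p,\delta)$ must then satisfy the stated bound. ∎

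### C.3 Proofs of Corollary 4 and Theorem 3

*Proof of Corollary 4.* The hypotheses give $p\to\infty$ and $\delta^2/n\gg1/p\gg1/\tilde N$. Hence $n_e^{-1/2}\sim\mathcal E_1=o(\mathcal E_2)$. Apply Theorem 2 with $k=2$, and recall that $\sigma\le Cn_e^{-1/2}$ throughout the class.

In the hard instances, the response coordinate $\xi_Y$ of $\xi$ enters $a^\top\nabla\Delta(\theta_\star)$ only through the term $-\delta(a^\top Z)\xi_Y$. Conditioning on the other variables gives $n\sigma^2\ge\delta^2a^\top Ha\ge4\delta^2/13$. ∎

*Proof of Theorem 3.* Assumption 1 holds with $\nu=\tilde N$, as in the proof of Corollary 2. We have $1\le K\le1+1/\gamma$, and eventually $K<B$ and $\bar p\le2p$. For $k\le K$ the minimum in (3) equals its second argument. For $k>K$ we have $\mathcal E_k=\delta^k$.

It suffices to prove the upper bound along an arbitrary sequence of problems. By passing to subsequences, we may assume that $\delta$ either stays bounded below or tends to zero. In the first case $\mathcal E_{K+1}$ is bounded below, and clipping bounds the error by $A$. In the second case $\rho\to0$. Lemma 4 and Proposition 1 then bound the error, including the leading term, by
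$$O_p\Big(n_e^{-1/2}+\sum_{k=2}^{K+1}\mathcal E_k\Big)=O_p\Big(\tilde N^{-1/2}+\max_k\mathcal E_k\Big).$$

For the converse, $\max_k\mathcal E_k$ is attained at some $k\le K+1\le2+1/\gamma$, so Theorem 2 accounts for this term. For the other term, take $U=X$ and $Z\sim\mathcal N(0,I_p)$, and let $Y=\pm Z_1/(4\sqrt N)+\mathcal N(0,1)$. The two laws of the data have Kullback–Leibler divergence $1/8$. By Pinsker's inequality, under one of them the error is at least $1/(4\sqrt N)$ with probability at least $3/8$. Since $N\le2\tilde N$ eventually, the larger of the two lower bounds proves the claim. ∎
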